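# Interface asymptotics for multi-material topology optimization with a multi-bang penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much material cost is saved when a piecewise constant potential in an elliptic equation is redesigned using the convex multi-bang penalty with a small weight $\alpha$. For positive states, the answer depends on which materials touch in the reference design. If this design has bounded variation, the saving divided by $\alpha^{1/4}$ converges to a weighted perimeter. The weight vanishes exactly for materials that are neighbors once the ordered list of materials is closed into a cycle. Along all other interfaces, the rescaled optimal designs converge to a profile with infinitely many layers, and their total variation tends to infinity. For smooth interfaces with vanishing weight we obtain exact asymptotics of order $\alpha^{1/3}$ and $\alpha$, and for states that change sign we obtain the orders $\alpha^{1/5}$ and $\alpha^{1/6}$.

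## 1 Introduction

Let $0<u_1<\dots<u_d$ be the parameters of $d\ge2$ materials that are to be distributed in a domain $\Omega$. The multi-bang penalty of Clason and Kunisch [6, 7] assigns to a distribution $u$ the cost
$$
\mathcal G(u)=\int_\Omega g(u(x))\,dx,
$$
where $g$ is affine on each $[u_i,u_{i+1}]$, satisfies $g(u_i)=\frac12u_i^2$, and is infinite outside $[u_1,u_d]$. We consider the potential problem of [7], in which $y=S(u)$ solves
$$
-\Delta y+uy=f\ \text{ in }\Omega,\qquad \partial_n y=0\ \text{ on }\partial\Omega .
$$
As in the experiments of [7, §5], a reference design $u_r$ with values in $\{u_1,\dots,u_d\}$ is given, and a cheaper design with nearly the same state $z=S(u_r)$ is sought by solving
$$
\min_{u\in U}\ \mathcal J_\alpha(u):=\tfrac12\|S(u)-z\|^2+\alpha\,\mathcal G(u). \tag{1.1}
$$
Here $U=\{u\in L^2(\Omega):u_1\le u\le u_d\}$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. For a global minimizer $u_\alpha$, we denote the saving and the tracking error by
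$$
M_\alpha=\mathcal G(u_r)-\mathcal G(u_\alpha),\qquad e_\alpha=S(u_\alpha)-z .
$$
We ask how large these quantities are as $\alpha\to0$, and what the designs that achieve the saving look like.

Call a pair of materials $(i,j)$ *adjacent* if $|i-j|=1$, *extreme* if $|i-j|=d-1\ge2$, and *remote* if $2\le|i-j|\le d-2$. Let $\Gamma_{ij}$ be the interface between these materials in $u_r$. Our main result is that for $z>0$ and $u_r$ of bounded variation,
$$
\alpha^{-1/4}M_\alpha\to\tfrac54\Lambda,\qquad \alpha^{-5/4}\|e_\alpha\|^2\to\tfrac12\Lambda,\qquad 
\Lambda=\sum_{i<j}\sigma_{ij}\int_{\Gamma_{ij}}z^{-1/2}\,d\mathcal H^{N-1}. \tag{1.2}
$$
The constant $\sigma_{ij}$ is the value of a one-dimensional convex problem and is positive exactly for remote pairs. If $\Lambda>0$, then $\|u_\alpha-u_r\|_{L^1}$ has the exact order $\alpha^{1/4}$, while the total variation of $u_\alpha$ tends to infinity. The cause is an infinite sequence of layers in the limiting profile, each with a thickness proportional to the ninth power of the previous one.

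Under additional regularity assumptions we also determine the other regimes in the following table. The leading constant is identified in the first three rows.

| Reference design and state | $M_\alpha$ | $\lVert e_\alpha\rVert$ |
|---|---|---|
| $z>0$, only adjacent contacts | $\alpha$ | $\alpha$ |
| $z>0$, an extreme but no remote contact | $\alpha^{1/3}$ | $\alpha^{2/3}$ |
| $z>0$, a remote contact | $\alpha^{1/4}$ | $\alpha^{5/8}$ |
| $z$ changes sign, with all zeros inside $u_d$ | $\alpha^{1/5}$ | $\alpha^{3/5}$ |
| $z$ changes sign inside some $u_i$, $1<i<d$ | $\alpha^{1/6}$ | $\alpha^{7/12}$ |

The closest earlier work is that of Clason and Do [3], who study multi-bang regularization of linear inverse problems. They obtain strong convergence without a rate, and rates in the Bregman distance under a source condition. For (1.1), this condition requires a continuous subgradient of $\mathcal G$ at $u_r$ that vanishes where $z$ does. It therefore holds only in the first row of the table. The limit $\alpha\to0$ is treated by $\Gamma$-convergence, without rates, in [8], whereas [4] estimates the Moreau–Yosida and discretization errors for fixed $\alpha$. For quadratic penalties, rates under box constraints are given in [16], and rates for the inverse potential problem in [13]. Regularity of $BV$ type for optimal potentials with a fixed cost is proved in [2], and a total variation term is added to the multi-bang penalty in [5]. That the optimal value of a convex Tikhonov functional governs convergence rates is known; see, e.g., [10, 14]. Our task is to compute this value. We use slicing and optimal profiles as in second-order models of phase transitions [11], together with a construction by convolution in the spirit of [15]. The profile equation is related to Fuller's problem [17], in which switching points accumulate geometrically in finite time.

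Section 2 reduces (1.1) to a convex dual problem, and Section 3 analyzes the one-dimensional profiles. The asymptotic results are proved in Section 4, separately for remote contacts, for the other contacts, and for states with zeros. Section 5 applies them to the example of [7].

## 2 Duality

We assume throughout that

- **(A1)** $\Omega\subset\mathbb R^N$, $N\le3$, is a bounded domain that is convex or of class $C^{1,1}$, $f\in L^2(\Omega)$, and $z\ne0$ almost everywhere;
- **(A2)** $u_r\in BV(\Omega)$ takes values in $\{u_1,\dots,u_d\}$ and is constant outside a compact subset of $\Omega$.

We extend $u_r$ to $\mathbb R^N$ by this constant. Set $X=\{q\in H^2(\Omega):\partial_nq=0\}\subset C(\overline\Omega)$. The operators $A_u=-\Delta+u:X\to L^2(\Omega)$ are isomorphisms, uniformly in $u\in U$; see [12]. We write $A=A_{u_r}$. Global minimizers of (1.1) exist [7, §2], and $u_\alpha$ denotes any of them. The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ eventually lies between two positive constants.

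Let $\delta_i=u_{i+1}-u_i$ and $s_i=\frac12(u_i+u_{i+1})$ for $1\le i<d$, and put $\delta=\min_i\delta_i$, $s_0=-\infty$, $s_d=\infty$. Then
$$
Q_i:=\partial g(u_i)=[s_{i-1},s_i]\cap\mathbb R .
$$
With the Fenchel conjugate $g^*$, define for $v\in[u_1,u_d]$ and $p\in\mathbb R$
$$
W(v,p)=g(v)+g^*(p)-vp\ \ge 0 .
$$
This function vanishes if and only if $v\in\partial g^*(p)$. It is convex in $p$ with Lipschitz constant $u_d-u_1$. Comparing slopes gives
$$
W(u_i,p)\ge\delta\operatorname{dist}(p,Q_i)\ \ (p\in\mathbb R),\qquad W(v,p)\ge\operatorname{dist}(p,\partial Q_i)\,|v-u_i|\ \ (p\in Q_i). \tag{2.1}
$$
In particular,
$$
W(v,u_i)=g(v)-g(u_i)-u_i(v-u_i)\ge\tfrac\delta2|v-u_i|. \tag{2.2}
$$

We shall compare the gain over the reference design,
$$
V(\alpha)=\mathcal J_\alpha(u_r)-\mathcal J_\alpha(u_\alpha)=\alpha M_\alpha-\tfrac12\|e_\alpha\|^2,
$$
with the value of a convex problem,
$$
D(\alpha)=\min_{q\in X}\ \frac\alpha2\|Aq\|^2+\int_\Omega W(u_r,zq)\,dx. \tag{2.3}
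$$

**Lemma 2.1.** *For all $u\in U$ and $q\in X$, with $e=S(u)-z$,*
$$
\mathcal J_\alpha(u_r)-\mathcal J_\alpha(u)+\alpha\!\int_\Omega W(u,zq)\,dx+\tfrac12\|e-\alpha A_uq\|^2=\frac{\alpha^2}2\|A_uq\|^2+\alpha\!\int_\Omega W(u_r,zq)\,dx. \tag{2.4}
$$

*Proof.* Let $h=u-u_r$. Then $A_ue=-hz$, and hence $(e,A_uq)=-\int_\Omega hzq\,dx$. Integrate the identity $g(u_r)-g(u)=W(u_r,zq)-W(u,zq)-hzq$ and complete the square. ∎

**Proposition 2.2.** *As $\alpha\to0$, we have $V(\alpha)=(1+o(1))\,\alpha D(\alpha)$.*

*Proof.* For $u\in U$, let $h$ and $e$ be as above and set $\tilde e=-A^{-1}(hz)$. The convex functional $\tilde{\mathcal J}_\alpha(u)=\frac12\|\tilde e\|^2+\alpha\mathcal G(u)$ has a minimizer $\tilde u_\alpha$. Identity (2.4) also holds with $\tilde{\mathcal J}_\alpha,\tilde e,A$ in place of $\mathcal J_\alpha,e,A_u$. At $u=\tilde u_\alpha$, the optimality condition states that $q=\alpha^{-1}A^{-1}\tilde e$ satisfies $zq\in\partial g(\tilde u_\alpha)$ almost everywhere. For this $q$, the last two terms on the left of the identity vanish. Hence
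$$
\max_{u\in U}\ \alpha\big(\mathcal G(u_r)-\mathcal G(u)\big)-\tfrac12\|\tilde e\|^2=\alpha D(\alpha). \tag{2.5}
$$

Next, $A_u(e-\tilde e)=-h\tilde e$ and $A(e-\tilde e)=-he$. The operators $A_u^{-1}$ are uniformly bounded from $L^2$ to $L^\infty$, and by duality from $L^1$ to $L^2$. Therefore
$$
\|e-\tilde e\|\le C\|h\|\min\{\|e\|,\|\tilde e\|\}. \tag{2.6}
$$
For both $u=u_\alpha$ and $u=\tilde u_\alpha$, comparison with $u_r$ and (2.6) give $\mathcal G(u)\le\mathcal G(u_r)$ and $\tilde e\to0$. Since $z\neq0$ almost everywhere, $h$ tends to zero weakly-$*$ in $L^\infty(\Omega)$. By (2.2), $\frac\delta2\|h\|_{L^1}\le-\int_\Omega u_rh\,dx\to0$, and so $\|h\|\to0$.

Fix $\lambda>1$. For small $\alpha$, (2.6) yields $\|\tilde e\|^2\le\lambda\|e\|^2$ at $u_\alpha$ and $\|e\|^2\le\lambda\|\tilde e\|^2$ at $\tilde u_{\alpha/\lambda}$. With (2.5), this implies
$$
\alpha D(\alpha/\lambda)\le V(\alpha)\le\alpha D(\lambda\alpha).
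$$
The claim follows because $D(\lambda\alpha)\le\lambda D(\alpha)$ for every $\alpha>0$. ∎

**Corollary 2.3.** *Let $\theta>0$. If $\alpha^{-\theta}D(\alpha)\to c\in[0,\infty)$, then*
$$
\alpha^{-\theta}M_\alpha\to(1+\theta)c,\qquad\alpha^{-1-\theta}\|e_\alpha\|^2\to2\theta c .
$$
*If $D(\alpha)\asymp\alpha^\theta$, then $M_\alpha\asymp\alpha^\theta$ and $\|e_\alpha\|^2\asymp\alpha^{1+\theta}$.*

*Proof.* For all $\lambda>0$ we have $V(\lambda\alpha)\ge\lambda\alpha M_\alpha-\frac12\|e_\alpha\|^2$, with equality for $\lambda=1$. Thus $V(\lambda\alpha)-V(\alpha)\ge(\lambda-1)\alpha M_\alpha$. Divide by $\alpha^{1+\theta}$, let $\alpha\to0$, and then let $\lambda\to1$ from either side. This gives the limit for $M_\alpha$, and hence that for $e_\alpha$. The second claim follows from $V(\alpha)\le\alpha M_\alpha\le V(2\alpha)$ and
$$
\lambda V(\alpha)-V(\lambda\alpha)\le\tfrac12\|e_\alpha\|^2\le\alpha M_\alpha
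$$
with a small fixed $\lambda$. ∎

## 3 Transition profiles

For $i\ne j$, let $v^0_{ij}(t)=u_i$ for $t<0$ and $v^0_{ij}(t)=u_j$ for $t>0$. We set
$$
E_{ij}(P)=\int_{\mathbb R}\tfrac12|P''|^2+W(v^0_{ij},P)\,dt,\qquad\sigma_{ij}=\inf_{P\in H^2_{\rm loc}(\mathbb R)}E_{ij}(P).
$$
The reflection $t\mapsto-t$ exchanges $i$ and $j$.

**Lemma 3.1.** *For adjacent and extreme pairs, $\sigma_{ij}=0$. For remote pairs, $\sigma_{ij}$ is positive and attained.*

*Proof.* For $j=i+1$, take $P\equiv s_i$. For the pair $(1,d)$, we have $W(u_1,p)=\sum_k\delta_k(p-s_k)_+$ and $W(u_d,p)=\sum_k\delta_k(s_k-p)_+$. An affine function with slope $b>0$ therefore has the energy
$$
E_{1d}(c+b\,\cdot)=\frac1{2b}\sum_k\delta_k(s_k-c)^2\ge\frac\kappa b,\qquad\kappa:=\frac1{24}\Big((u_d-u_1)^3-\sum_k\delta_k^3\Big), \tag{3.1}
$$
with equality for $c=\frac12(u_1+u_d)$. Now let $b\to\infty$.

For a remote pair, at least one of $Q_i,Q_j$ is bounded. By (2.1), a bound on the energy then bounds $P$ in $L^1(-1,0)$ or $L^1(0,1)$, and hence in $H^2(-R,R)$ for every $R$. The direct method yields a minimizer. If its energy were zero, continuity would give $P(0)\in Q_i\cap Q_j=\emptyset$. ∎

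For each remote pair we fix a minimizer $P_{ij}$. Its optimality condition, obtained from the sum rule on bounded intervals [9], is
$$
v_{ij}:=v^0_{ij}-P_{ij}''''\in\partial g^*(P_{ij})\quad\text{almost everywhere}. \tag{3.2}
$$
In particular, $P_{ij}''''$ is bounded and $P_{ij}\in C^3(\mathbb R)$. The function $v_{ij}$ will describe the optimal design across $\Gamma_{ij}$.

**Proposition 3.2.** *Let $(i,j)$ be remote.*

*(i) The derivative $P_{ij}'$ is bounded, and $P_{ij}(t)\notin\{s_1,\dots,s_{d-1}\}$ for almost all $t$. In particular, $v_{ij}$ is multi-bang.*

*(ii) Let $1<j<d$. For large $t$, we have $v_{ij}=u_j$ except on an infinite sequence of intervals tending to infinity, on which $v_{ij}$ alternates between $u_{j+1}$ and $u_{j-1}$. Let $T_n$ be the length of the $n$th interval, $h_n$ the value of $|v_{ij}-u_j|$ on it, and $L_n$ the length of the preceding gap. Then $T_n\to0$ and*
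$$
T_{n+1}\sim\frac{h_n^3}{62208\,h_{n+1}|Q_j|^2}\,T_n^9,\qquad L_n\sim\Big(\frac{6|Q_j|}{h_nT_n}\Big)^{1/3}.
$$

*Proof.* We omit the indices of $P$ and $v$. By reflection, it suffices to consider $t>0$.

*Step 1: first consequences of optimality.* The derivative of $\tau\mapsto E_{ij}(P(\cdot+\tau))$ at zero is $W(u_i,P(0))-W(u_j,P(0))$. It must vanish, so
$$
P(0)=\tfrac12(u_i+u_j)\notin Q_i\cup Q_j .
$$
We have $P''''=0$ almost everywhere on each level set of $P$. By (3.2), the set $\{t>0:P(t)=s_k\}$ is therefore null if $s_k\notin Q_j$, and $P''''=0$ almost everywhere on $\{t>0:P(t)\in Q_j\}$. On a component of $\{t>0:P(t)\notin Q_j\}$, the function $P''''$ has a fixed sign and modulus at least $\delta$. Since $P''\in L^2(\mathbb R)$, each such component is bounded.

*Step 2: $P$ is not eventually constant.* Suppose that $P\equiv c$ on $[T,\infty)$, with $T\ge0$ minimal. Then $c\in Q_j$, so $T>0$ by Step 1. For $t<T$, Taylor's formula reads
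$$
P(t)-c=\tfrac16\int_t^T(s-t)^3P''''(s)\,ds .
$$
If $c>s_{j-1}$, then $v\ge u_j$ and $P''''\le0$ near $T$. Hence $s_{j-1}<P\le c$ there. If $c=s_{j-1}$, we obtain $c\le P<s_j$ in the same way. In both cases $P\in Q_j$ near $T$. Thus $P''''=0$ and $P\equiv c$ near $T$, which contradicts minimality.

*Step 3: the case $j\in\{1,d\}$.* By Step 1, $P$ reaches the half-line $Q_j$ at a first time $t_1>0$. Its affine continuation beyond $t_1$ stays in $Q_j$ and costs no energy, so $P$ is affine on $[t_1,\infty)$. The slope is nonzero by Step 2, and (i) follows on $(0,\infty)$.

*Step 4: the case $1<j<d$.* Since $Q_j$ is bounded, finiteness of the energy bounds $P$ in $H^2(t,t+1)$ uniformly in $t>0$. Hence $P$ and $P'$ are bounded. The function $W(u_j,P)$ is Lipschitz and integrable, so it tends to zero at infinity. Interpolation between $P''\in L^2$ and $P''''\in L^\infty$ shows that $P''$ and $P'''$ also tend to zero. For every $c\in Q_j$ and $t>0$ it follows that
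$$
\tfrac12|P''|^2-P'P'''=W(u_j,P), \tag{3.3}
$$
$$
\big[(P-c)P'''-P'P''\big](t)=\int_t^\infty|P''|^2+(P-c)(v-u_j)\,ds . \tag{3.4}
$$
Indeed, in each identity both sides have the same derivative by (3.2) and vanish at infinity.

Monotonicity of $\partial g^*$ gives $(P-c)(v-u_j)\ge0$. Taking $c=P(t)$ in (3.4) and using Step 2, we obtain
$$
P'(t)P''(t)<0\quad\text{whenever }P(t)\in Q_j. \tag{3.5}
$$
Thus $P$ crosses the endpoints of $Q_j$ transversally, which completes the proof of (i).

Call the components of $\{t>0:P(t)\in Q_j\}$ gaps. On each gap, $P$ is a strictly monotone polynomial, so it runs from one endpoint of $Q_j$ to the other in finite time. This time is bounded below because $P'$ is bounded. By Step 1, there are infinitely many gaps, separated by excursions alternately above and below $Q_j$. Since $\operatorname{dist}(P,Q_j)\to0$, eventually $v=u_{j\pm1}$ on these excursions.

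*Step 5: the lengths.* By (3.3) and (3.5), on the $n$th gap $P$ has the form $c_n\pm k_n(t-t_n)^3$, where $k_n>0$ and $t_n$ lies to the right of the gap. Let $a_n>b_n>0$ be the distances of the ends of the gap from $t_n$. Then
$$
k_n(a_n^3-b_n^3)=|Q_j|,\qquad L_n=a_n-b_n .
$$
Move the origin to the right end of the gap. On the following excursion,
$$
\pm\big(P(t)-P(0)\big)=k_n\big((t-b_n)^3+b_n^3\big)-\tfrac1{24}h_nt^4 .
$$
We match $P'''$, $P''$ and $P$ at $t=T_n$ with the next gap, and use the first equation to eliminate $h_n$ from the other two. This gives
$$
h_nT_n=6(k_n+k_{n+1}),\qquad k_n\big(\tfrac{T_n}2-b_n\big)=k_{n+1}\big(a_{n+1}+\tfrac{T_n}2\big),\qquad12k_n\big(\tfrac{T_n}2-b_n\big)^2=k_{n+1}T_n^2 .
$$
Since $P'''\to0$, we have $k_n\to0$ and $T_n\to0$. The second equation gives $b_n<T_n/2$, so $k_na_n^3\to|Q_j|$. The last two equations imply
$$
k_nT_n^2=12k_{n+1}\big(a_{n+1}+\tfrac{T_n}2\big)^2\sim12\,|Q_j|^{2/3}k_{n+1}^{1/3}.
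$$
Hence $k_{n+1}\sim k_n^3T_n^6/(1728|Q_j|^2)=o(k_n)$, and therefore $6k_n\sim h_nT_n$. Both asymptotic relations follow. ∎

Every remote pair contains an index other than $1$ and $d$. Consequently $v_{ij}$ always has infinite total variation. To combine profiles belonging to different interfaces, we need to truncate them.

**Lemma 3.3.** *For $i\ne j$ and $\varepsilon,T>0$, there is $\tilde P_{ij}\in C^2(\mathbb R)$ with $E_{ij}(\tilde P_{ij})\le\sigma_{ij}+\varepsilon$ and $\tilde P_{ij}=v^0_{ij}$ outside a bounded interval. For remote pairs, it can be chosen equal to $P_{ij}$ on $[-T,T]$.*

*Proof.* Let $P$ be $P_{ij}$, a constant, or a steep affine function as in Lemma 3.1. In each case $P'$ is bounded. Let $0\le\psi\le1$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. Set
$$
\tilde P=\psi(\cdot/L)P+(1-\psi(\cdot/L))v^0_{ij}.
$$
Convexity and $W(u_k,u_k)=0$ give $W(v^0_{ij},\tilde P)\le W(v^0_{ij},P)$. Moreover, $\tilde P''-\psi(\cdot/L)P''$ is $O(1/L)$ and supported in $[-2L,2L]$. Hence $E_{ij}(\tilde P)\le E_{ij}(P)+o(1)$ as $L\to\infty$. ∎

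## 4 Asymptotic behavior

Let $\Gamma$ be the jump set of $u_r$, and let $\mu$ be the restriction of $\mathcal H^{N-1}$ to $\Gamma$. For $i<j$, $\Gamma_{ij}$ is the part of $\Gamma$ with one-sided limits $u_i$ and $u_j$, and $\nu$ is its normal pointing toward $u_j$.

We use the following facts from [1, Theorems 2.83, 3.78 and 3.108]. The measure $\mu$ is finite, and $|Du_r|\le(u_d-u_1)\mu$. For $\mu$-almost every $x\in\Gamma_{ij}$, as $\ell\to0$,
$$
u_r(x+\ell\xi)\to v^0_{ij}(\xi\cdot\nu)\ \text{ in }L^1_{\rm loc},\qquad\ell^{1-N}\mu(x+\ell\,\cdot)\overset{*}{\rightharpoonup}\mathcal H^{N-1}|_{\nu^\perp}\ \text{ locally}. \tag{4.1}
$$
On almost every line with a given direction, $u_r$ is piecewise constant. Its finitely many jumps occur at the points of $\Gamma$, with the corresponding one-sided limits.

### 4.1 Remote contacts

In this subsection and the next, we assume

- **(H1)** $z>0$ on $\overline\Omega$.

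By the comparison principle, this holds if $f$ has a positive lower bound. We set $\sigma(x)=\sigma_{ij}z(x)^{-1/2}$ on $\Gamma_{ij}$, so that $\Lambda=\int\sigma\,d\mu$. The length scale in this subsection is $\ell=\alpha^{1/4}$.

**Lemma 4.1.** *We have $\liminf_{\ell\to0}\ell^{-1}D(\ell^4)\ge\Lambda$.*

*Proof.* Take a sequence realizing the lower limit, which we may assume finite, and let $q_\ell$ solve (2.3). Then $\ell^{3/2}q_\ell$ is bounded in $H^2(\Omega)$. Along a subsequence, $\ell^{3/2}q_\ell=w+r_\ell$ with $r_\ell\rightharpoonup0$ in $H^2(\Omega)$.

Let $\Omega'\Subset\Omega$ be open and contain $\overline\Gamma$. Let $\zeta\in C_c^\infty(\Omega;[0,1])$ equal one on $\Omega'$. Since $r_\ell\to0$ in $H^1(\Omega)$,
$$
\ell^3\|Aq_\ell\|^2\ge\|Ar_\ell\|^2+o(1)\ge\|\Delta(\zeta r_\ell)\|^2+o(1)=\|\nabla^2(\zeta r_\ell)\|^2+o(1).
$$
It therefore suffices to show $m\ge\sigma\mu$, where $m$ is a weak-$*$ limit on $\overline{\Omega'}$ of the measures with densities
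$$
m_\ell=\tfrac12|\nabla^2r_\ell|^2+\ell^{-1}W(u_r,zq_\ell).
$$

Fix a unit vector $\omega$. On almost every line with direction $\omega$, the restrictions of $w$ and of all $r_\ell$ belong to $H^2$. Let $x$ be a point of such a line where $u_r$ jumps from $u_i$ to $u_j$, with $(i,j)$ remote. Set
$$
\lambda=\ell z(x)^{-1/2},\qquad P_\ell(\tau)=z(x)\,q_\ell(x+\lambda\tau\omega).
$$
The integral of $|\partial_\omega^2w|^2$ over a shrinking segment tends to zero. Thus, along any subsequence on which the left-hand side below is bounded,
$$
\int_{-R\lambda}^{R\lambda}m_\ell(x+t\omega)\,dt\ge z(x)^{-1/2}\int_{-R}^R\tfrac12|P_\ell''|^2+W\Big(v^0_{ij},\frac{z(x+\lambda\tau\omega)}{z(x)}P_\ell\Big)d\tau+o(1).
$$
The quotient tends to one uniformly. As in Lemma 3.1, $P_\ell$ is then bounded in $H^2(-R,R)$. We pass to a weak limit in $H^2_{\rm loc}(\mathbb R)$ and let $R\to\infty$. This shows that the integral of $m_\ell$ over any fixed segment around $x$ has lower limit at least $\sigma(x)$.

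Sum over the jumps on the line and integrate over all lines. Fatou's lemma and the area formula give
$$
m(\overline O)\ge\int_O\sigma\,|\nu\cdot\omega|\,d\mu\qquad\text{for all open }O\subset\Omega'.
$$
By regularity of the measures, $m\ge\sigma|\nu\cdot\omega|\mu$. Letting $\omega$ range over a countable dense set of directions yields $m\ge\sigma\mu$. ∎

**Lemma 4.2.** *For all $\varepsilon,T>0$ and small $\ell$, there are $q_\ell\in X$ such that $p_\ell=zq_\ell$ is uniformly bounded, $\|p_\ell-u_r\|_{L^1}=O(\ell)$, and*
$$
\limsup_{\ell\to0}\ \sup_{u\in U}\ \frac1\ell\Big(\frac{\ell^4}2\|A_uq_\ell\|^2+\int_\Omega W(u_r,p_\ell)\,dx\Big)\le\Lambda+\varepsilon. \tag{4.2}
$$
*Moreover, for remote $(i,j)$ and $\mu$-almost every $x\in\Gamma_{ij}$,*
$$
p_\ell(x+\ell\xi)\to P_{ij}\big(z(x)^{1/2}\xi\cdot\nu\big)\quad\text{uniformly for }|\xi|\le T. \tag{4.3}
$$

*Proof.* By Lemma 3.3, we can choose $\tilde P_{ij}$ with
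$$
\sum_{i<j}E_{ij}(\tilde P_{ij})\int_{\Gamma_{ij}}z^{-1/2}d\mu\le\Lambda+\varepsilon
$$
and, for remote pairs, with $\tilde P_{ij}(t)=P_{ij}(t)$ for $|t|\le T\max z^{1/2}$. Choose $R$ such that $\tilde P_{ij}(a^{1/2}t)=v^0_{ij}(t)$ for all $|t|\ge R/2$ and $a\in z(\overline\Omega)$.

Let $\rho$ be a radial mollifier that is positive exactly on the ball $B_R$. Then $\Theta(t)=\int_{\{\xi_1<t\}}\rho\,d\xi$ maps $(-R,R)$ diffeomorphically onto $(0,1)$. For $a\in z(\overline\Omega)$ and $\phi\in[0,1]^d$, define
$$
F(a,\phi)=\sum_ku_k\phi_k+\sum_{i<j}\phi_i\phi_jF_{ij}(a,\phi_j),\qquad F_{ij}(a,s)=\frac{\tilde P_{ij}(a^{1/2}\Theta^{-1}(s))-(1-s)u_i-su_j}{s(1-s)} .
$$
We have $F_{ij}=(u_i-u_j)/(1-s)$ near $s=0$ and $F_{ij}=(u_j-u_i)/s$ near $s=1$. Hence $F$ is of class $C^2$.

Let $\chi$ be the vector of characteristic functions of the sets $\{u_r=u_k\}$. With $\rho_\ell=\ell^{-N}\rho(\cdot/\ell)$, set
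$$
\phi^\ell=\rho_\ell*\chi,\qquad p_\ell=F(z,\phi^\ell),\qquad q_\ell=p_\ell/z .
$$
Since $z\in X\subset W^{1,4}(\Omega)$ and $p_\ell$ is constant near $\partial\Omega$, we have $q_\ell\in X$. Let $b_\ell(x)$ be $\ell^2$ times the Laplacian of $F(a,\phi^\ell(\cdot))$ at $x$, with $a$ frozen at $z(x)$. All other terms in $A_uq_\ell$ contain at most one derivative of $\phi^\ell$. Therefore
$$
\|\ell^2A_uq_\ell+b_\ell/z\|\le C\ell\qquad\text{for all }u\in U .
$$
For (4.2), it thus suffices to find the limit of $\ell^{-1}\int\mathcal E_\ell\,dx$, where
$$
\mathcal E_\ell=\frac{b_\ell^2}{2z^2}+W(u_r,p_\ell)
$$
is extended by zero outside $\Omega$.

We first bound $\mathcal E_\ell$. Put $\gamma_\ell(x)=\ell^{-N}\int_{B_{R\ell}(x)}|u_r(x')-u_r(x)|\,dx'$. Then
$$
|\phi^\ell-\chi|+\ell|\nabla\phi^\ell|+\ell^2|\nabla^2\phi^\ell|\le C\gamma_\ell\le C .
$$
Since $F(z,\chi)=u_r$, it follows that $|p_\ell-u_r|+\mathcal E_\ell\le C\gamma_\ell$. The translation estimate for $BV$ functions gives $\|\gamma_\ell\|_{L^1}=O(\ell)$, which proves the $L^1$ bound. Let $\bar{\mathcal E}_\ell(x)$ be the mean of $\mathcal E_\ell$ over $B_\ell(x)$. Poincaré's inequality on $B_{(R+1)\ell}(x)$ yields
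$$
\bar{\mathcal E}_\ell(x)\le C\,n_\ell(x),\qquad n_\ell(x):=\ell^{1-N}\mu\big(B_{(R+1)\ell}(x)\big).
$$
By Fubini's theorem, with the convention $0/0=0$,
$$
\frac1\ell\int\mathcal E_\ell\,dx=\frac1\ell\int\bar{\mathcal E}_\ell\,dx=\int\!\!\int_{B_{R+1}}\frac{\bar{\mathcal E}_\ell(x+\ell\xi)}{n_\ell(x+\ell\xi)}\,d\xi\,d\mu(x), \tag{4.4}
$$
and the last integrand is uniformly bounded.

Now let $x\in\Gamma_{ij}$ satisfy (4.1), and write $t=\xi\cdot\nu$. The components $i$ and $j$ of $\phi^\ell(x+\ell\xi)$ converge in $C^2_{\rm loc}$ to $1-\Theta(t)$ and $\Theta(t)$, and the others converge to zero. Hence $p_\ell(x+\ell\xi)\to\tilde P_{ij}(z(x)^{1/2}t)$ locally uniformly, which proves (4.3). Likewise, $\mathcal E_\ell(x+\ell\xi)$ converges in $L^1_{\rm loc}$ to the integrand of $E_{ij}(\tilde P_{ij})$ evaluated at $z(x)^{1/2}t$.

The denominator in (4.4) converges to the area of the section of $B_{R+1}$ at height $t$. Since averaging preserves integrals in $t$, the inner integral converges to $z(x)^{-1/2}E_{ij}(\tilde P_{ij})$. Dominated convergence gives (4.2). ∎

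**Theorem 4.3.** *Under (H1), we have $\alpha^{-5/4}V(\alpha)\to\Lambda$, and (1.2) holds. The constant $\Lambda$ is positive if and only if $\mu(\Gamma_{ij})>0$ for some remote pair. In that case,*
$$
\|u_\alpha-u_r\|_{L^1(\Omega)}\asymp\alpha^{1/4}.
$$

*Proof.* Lemmas 4.1 and 4.2 give $\alpha^{-1/4}D(\alpha)\to\Lambda$. The first two assertions follow from Proposition 2.2, Corollary 2.3 and Lemma 3.1.

The lower bound on the error follows from $M_\alpha\le u_d\|u_\alpha-u_r\|_{L^1}$. For the upper bound, insert $u_\alpha$ and the function $q_\ell$ of Lemma 4.2 into (2.4). This gives $\int_\Omega W(u_\alpha,p_\ell)\,dx=O(\ell)$. By (2.2),
$$
\tfrac\delta2\|u_\alpha-u_r\|_{L^1}\le\int_\Omega W(u_\alpha,p_\ell)\,dx+(u_d-u_1)\|p_\ell-u_r\|_{L^1}=O(\ell).\qquad∎
$$

We next describe the designs themselves. The result applies to every family that attains the gain to leading order, and in particular to $u_\alpha$. We set $|Du|(\Omega)=\infty$ for $u\notin BV(\Omega)$.

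**Theorem 4.4.** *Assume (H1) and $\Lambda>0$. Let $\hat u_\alpha\in U$ satisfy $\mathcal J_\alpha(\hat u_\alpha)=\mathcal J_\alpha(u_\alpha)+o(\alpha^{5/4})$ along a sequence $\alpha\to0$. Then for every remote pair and every $T>0$,*
$$
\int_{\Gamma_{ij}}\int_{B_T}\Big|\hat u_\alpha(x+\alpha^{1/4}\xi)-v_{ij}\big(z(x)^{1/2}\xi\cdot\nu(x)\big)\Big|\,d\xi\,d\mu(x)\to0. \tag{4.5}
$$
*Furthermore, $|D\hat u_\alpha|(\Omega)\to\infty$.*

*Proof.* For every finite nonnegative measure $m$ and every $r>0$,
$$
\int\frac{m(B_r(x))}{\mu(B_{2r}(x))}\,d\mu(x)\le m(\mathbb R^N). \tag{4.6}
$$
This follows from Fubini's theorem, since $B_{2r}(x)\supset B_r(x')$ whenever $|x-x'|<r$.

For $x\in\Gamma_{ij}$, write $P^x(\xi)=P_{ij}(z(x)^{1/2}\xi\cdot\nu)$, and define $v^x$ analogously. Set
$$
I_\ell(x)=\int_{B_T}W\big(\hat u_\alpha(x+\ell\xi),P^x(\xi)\big)\,d\xi,\qquad k_\ell(x)=\min\Big\{1,\frac{\ell^{N-1}}{\mu(B_{2T\ell}(x))}\Big\}.
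$$
Fix $\varepsilon>0$ and take $p_\ell$ from Lemma 4.2. By (2.4), (4.2) and Theorem 4.3,
$$
\limsup_{\ell\to0}\frac1\ell\int_\Omega W(\hat u_\alpha,p_\ell)\,dx\le\varepsilon .
$$
Apply (4.6) with $m=\ell^{-1}W(\hat u_\alpha,p_\ell)\,dx$ and $r=T\ell$. By (4.3) and dominated convergence, we may replace $p_\ell(x+\ell\xi)$ by $P^x(\xi)$ and obtain
$$
\limsup_{\ell\to0}\int_{\Gamma_{ij}}k_\ell I_\ell\,d\mu\le\varepsilon .
$$
The left-hand side does not depend on $\varepsilon$, so it is zero.

By (4.1), $k_\ell$ has a positive limit almost everywhere. Every subsequence therefore has a further subsequence along which $I_\ell(x)\to0$ for almost all $x\in\Gamma_{ij}$. By (2.1) and Proposition 3.2(i),
$$
W(v,P^x(\xi))\ge c(\xi)\,|v-v^x(\xi)|\qquad\text{for all }v\in[u_1,u_d],
$$
with $c(\xi)>0$ for almost all $\xi$. Thus $\hat u_\alpha(x+\ell\,\cdot)\to v^x$ in measure on $B_T$, and by boundedness in $L^1(B_T)$. Dominated convergence proves (4.5).

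Suppose now that $|D\hat u_\alpha|(\Omega)\le K$ along a subsequence, and choose a remote pair with $\mu(\Gamma_{ij})>0$. Pass to a further subsequence as above, and apply (4.6) with $m=|D\hat u_\alpha|$ and $r=T\ell$. Fatou's lemma and lower semicontinuity of the total variation give
$$
K\ge\int_{\Gamma_{ij}}\frac{|Dv^x|(B_T)}{\mathcal H^{N-1}(B_{2T}\cap\nu^\perp)}\,d\mu\ge4^{1-N}\mu(\Gamma_{ij})\,|Dv_{ij}|\big((-c_0T,c_0T)\big),
$$
where $c_0=\frac12\min z^{1/2}$. The last step uses a cylinder of radius $T/2$ and height $T$ inside $B_T$. By Proposition 3.2(ii), the right-hand side is unbounded as $T\to\infty$, a contradiction. ∎

In particular, any fixed bound on the total variation forfeits a positive fraction of the attainable gain for all small $\alpha$.

### 4.2 Extreme and adjacent contacts

Without remote contacts, Theorem 4.3 gives only $M_\alpha=o(\alpha^{1/4})$. To find the leading term, we assume

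- **(H2)** $\Gamma$ is a nonempty finite union of disjoint smooth compact hypersurfaces without boundary, and there are no remote contacts.

Fix $t_0>0$ such that the $2t_0$-neighborhoods of these hypersurfaces are disjoint tubular neighborhoods compactly contained in $\Omega$. Let $t$ be the signed distance in the direction $\nu$. Let $\mathcal K$ be the cone of all $w\in X$ with $w\le0$ on $\{u_r=u_1\}$, $w\ge0$ on $\{u_r=u_d\}$, and $w=0$ almost everywhere else. With $\kappa$ from (3.1), set
$$
\Lambda_{\rm ex}=\inf_{w\in\mathcal K}\ \frac12\|Aw\|^2+\kappa\int_{\Gamma_{1d}}\frac{d\mu}{z\,\partial_\nu w},\qquad\Lambda_{\rm ad}=\inf\Big\{\frac12\|Aq\|^2:q\in X,\ zq\in\partial g(u_r)\text{ a.e.}\Big\}.
$$
Here $\partial_\nu w\ge0$ on $\Gamma_{1d}$, and $1/0=\infty$. In contrast to $\Lambda$, these constants are given by variational problems on all of $\Omega$.

**Theorem 4.5.** *Assume (H1) and (H2). If there is an extreme contact, then $0<\Lambda_{\rm ex}<\infty$ and*
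$$
M_\alpha\sim\tfrac43\Lambda_{\rm ex}\,\alpha^{1/3},\qquad\|e_\alpha\|^2\sim\tfrac23\Lambda_{\rm ex}\,\alpha^{4/3}.
$$
*Otherwise $0<\Lambda_{\rm ad}<\infty$, $M_\alpha\sim2\Lambda_{\rm ad}\alpha$, and $\|e_\alpha\|^2\sim2\Lambda_{\rm ad}\alpha^2$.*

*Proof.* By Corollary 2.3, it suffices to find the asymptotics of $D$. Let $p_0$ be a smooth function that equals $u_r$ at distance at least $t_0$ from $\Gamma$, is a monotone function of $t$ for $|t|\le t_0$, and equals $\frac12(u_i+u_j)$ on $\Gamma_{ij}$. Then $p_0\in\partial g(u_r)$, except within distance $t_0$ of extreme contacts.

If all contacts are adjacent, $p_0/z$ is feasible for $\Lambda_{\rm ad}$. The feasible set is closed and does not contain zero, so $0<\Lambda_{\rm ad}<\infty$. Clearly $D(\alpha)\le\alpha\Lambda_{\rm ad}$. The minimizers of (2.3) are thus bounded in $X$, and their weak limit points are feasible. Hence $D(\alpha)/\alpha\to\Lambda_{\rm ad}$.

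Suppose now that there is an extreme contact, so that $\kappa>0$. Let $w_0\in\mathcal K$ be smooth and equal to $t$ within distance $t_0$ of $\Gamma_{1d}$. This function shows that $\Lambda_{\rm ex}<\infty$. The trace theorem and Jensen's inequality bound the surface integral from below by $c/\|Aw\|$, so $\Lambda_{\rm ex}>0$. With $\ell=\alpha^{1/3}$ and $q=w/\ell$, we have
$$
\frac{D(\alpha)}\ell=\min_{w\in X}\ \frac12\|Aw\|^2+\frac1\ell\int_\Omega W(u_r,zw/\ell)\,dx. \tag{4.7}
$$

For the upper bound, take $w\in\mathcal K$ and $\varepsilon>0$, and insert $w+\varepsilon w_0+\ell p_0/z$ into (4.7). The last integrand is uniformly bounded and vanishes at distance greater than $C\ell/\varepsilon$ from $\Gamma_{1d}$. On almost every normal segment, $w$ is continuously differentiable and vanishes at $t=0$. Substitute $t=\ell\tau$. Dominated convergence and the case of equality in (3.1) show that the last term converges to
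$$
\kappa\int_{\Gamma_{1d}}\frac{d\mu}{z\,(\partial_\nu w+\varepsilon)} .
$$
Letting $\varepsilon\to0$ gives $\limsup D(\alpha)/\ell\le\Lambda_{\rm ex}$.

For the lower bound, let $w_\ell$ solve (4.7) along a sequence realizing the lower limit. We may assume $w_\ell\rightharpoonup w$ in $X$. By (2.1),
$$
\int_{\{u_r=u_k\}}\operatorname{dist}(zw_\ell,\ell Q_k)\,dx\le C\ell^2\qquad\text{for all }k,
$$
so $w\in\mathcal K$. Integrate the one-dimensional inequality $\|\varphi\|_{C^1}^2\le C\|\varphi\|_{H^1}\|\varphi\|_{H^2}$ over the normal segments. This shows that, along a subsequence, $w_\ell\to w$ in $C^1$ on almost every such segment. For almost every $x\in\Gamma_{1d}$ we thus have, locally uniformly in $\tau$,
$$
\ell^{-1}(zw_\ell)(x+\ell\tau\nu)=(1+o(1))\big(c_\ell+b\tau+o(1)\big),\qquad b=z(x)\partial_\nu w(x),
$$
where $c_\ell=z(x)w_\ell(x)/\ell$.

If $|c_\ell|\to\infty$ along a subsequence, the rescaled integral of $W$ diverges on one side of $x$. If $c_\ell\to c$, its lower limit is at least $E_{1d}(c+b\,\cdot)$. This is infinite for $b=0$, and at least $\kappa/b$ otherwise by (3.1). The Jacobian of the normal coordinates tends to one as $t\to0$, so Fatou's lemma yields $\liminf D(\alpha)/\ell\ge\Lambda_{\rm ex}$. ∎

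### 4.3 States with zeros

We now drop (H1) and (H2). We say that $z$ *changes sign inside $u_i$* if there are a ball $B\Subset\Omega$ on which $u_r=u_i$ and a unit vector $\omega$ with the following property. For a set of positive measure of lines with direction $\omega$, the line contains a point $x\in B$ with
$$
z(x+t\omega)=ct^m+o(t^m),\qquad c\ne0,\quad m\text{ odd},
$$
where $c$ and $m$ may depend on the line. This holds, for instance, if $z\in C^1(B)$ has a zero with nonvanishing gradient.

**Theorem 4.6.**

*(i) If $z$ changes sign inside $u_i$ for some $1<i<d$, then $\liminf\alpha^{-1/6}D(\alpha)>0$. If $z$ changes sign inside $u_d$, then $\liminf\alpha^{-1/5}D(\alpha)>0$.*

*(ii) If $z$ is Lipschitz and $|\{|z|<t\}|\le Ct$ for all $t>0$, then $D(\alpha)=O(\alpha^{1/6})$. If in addition $u_r=u_d$ on $\{|z|<2t_1\}$ for some $t_1>0$, then $D(\alpha)=O(\alpha^{1/5})$.*

*When matching bounds apply, $M_\alpha\asymp\alpha^\theta$ and $\|e_\alpha\|^2\asymp\alpha^{1+\theta}$ with $\theta=\frac16$ or $\theta=\frac15$, respectively.*

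*Proof.* (i) Let $\ell=\alpha^{1/6}$ or $\ell=\alpha^{1/5}$, respectively. We have $\|Aq\|\ge c\|q\|_{H^2}$. By Fubini's theorem and Fatou's lemma, it suffices to exclude the following on a fixed segment $I\subset B$ around a zero $t=0$ of odd order: a sequence $q_\ell$ with
$$
\frac\alpha\ell\|q_\ell\|_{H^2(I)}^2+\frac1\ell\int_IW(u_i,zq_\ell)\,dt\to0 .
$$

In the first case, $\|q_\ell''\|_{L^2(I)}=o(\ell^{-5/2})$. Thus $q_\ell$ differs from an affine function by $o(1/\ell)$ on $(-\ell,\ell)$, where $z=O(\ell)$. Hence, uniformly for $|\tau|\le1$,
$$
(zq_\ell)(\ell\tau)=(1+o(1))\,\tau^ma_\ell(\tau)+o(1) \tag{4.8}
$$
with affine functions $a_\ell$. By (2.1), the distance of (4.8) from the bounded set $Q_i$ tends to zero in $L^1(-1,1)$. The $a_\ell$ are therefore bounded, and a limit point $a$ satisfies $\tau^ma(\tau)\in Q_i$ for all $|\tau|\le1$. This contradicts $0\notin Q_i$.

In the second case, $\|q_\ell'\|_{L^\infty(I)}=o(\ell^{-2})$, so (4.8) holds with constant $a_\ell$. Since $m$ is odd, $zq_\ell\le o(1)$ on one half of $(-\ell,\ell)$. This contradicts $\min Q_d>0$.

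(ii) Let $p_\ell=\rho_\ell*u_r$ for a fixed mollifier $\rho$. Since $u_r$ is bounded and has bounded variation,
$$
\|p_\ell-u_r\|_{L^1}\le C\ell,\qquad\|\nabla p_\ell\|^2\le C\ell^{-1},\qquad\|\Delta p_\ell\|^2\le C\ell^{-3}.
$$
Choose a smooth function $\eta$ with $0\le t\eta(t)\le1$ and $\eta(t)=1/t$ for $|t|\ge1$. Put $\eta_\ell=\ell^{-1}\eta(\cdot/\ell)$. Then $|\eta_\ell^{(k)}(t)|\le C(|t|+\ell)^{-k-1}$ for $k\le2$, and the measure condition gives $\int_\Omega(|z|+\ell)^{-6}dx\le C\ell^{-5}$.

For $q=p_\ell\,\eta_\ell(z)\in X$, the product rule now yields $\|Aq\|^2\le C\ell^{-5}$. The function $zq$ is bounded and equals $p_\ell$ on $\{|z|\ge\ell\}$, so $\int_\Omega W(u_r,zq)\,dx\le C\ell$. Thus $D(\alpha)\le C(\alpha\ell^{-5}+\ell)$, and we take $\ell=\alpha^{1/6}$.

For the second bound, use
$$
q=p_\ell\,\eta_{t_1}(z)+\ell^{-2}z\,\psi(z/t_1),
$$
with $\psi$ as in the proof of Lemma 3.3. Then $\|Aq\|^2\le C\ell^{-4}$. Since $W(u_d,\cdot)$ is nonincreasing, $W(u_r,zq)\le W(u_r,p_\ell)$ on $\{|z|\ge t_1\}$. On $\{|z|<t_1\}$ we have $zq\ge z^2/\ell^2$, so $W(u_d,zq)$ is bounded and vanishes unless $|z|\le C\ell$. Hence $D(\alpha)\le C(\alpha\ell^{-4}+\ell)$, and we take $\ell=\alpha^{1/5}$.

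The last assertion follows from Corollary 2.3. ∎

## 5 Example

In [7, §5.1], the domain is $(-1,1)^2$ and the materials are $\{1,\,1.5,\,2,\,2.5\}$. The reference design equals $2.5$ on $\{\frac14<|x|^2<\frac34,\ |x_1|>\frac1{10}\}$ and $1.5$ elsewhere. Its only contact is the remote pair $(2,4)$.

For any source with a positive lower bound, Theorems 4.3 and 4.4 apply. The saving is of order $\alpha^{1/4}$. On the side of the background, the limiting profile contains infinitely many layers with the values $1$ and $2$, whose thicknesses satisfy $T_{n+1}\sim T_n^9/62208$. Because of this rapid decay, only the first few can be resolved on a grid.

The material $1$ neither occurs in the reference design nor lies between its two values. Nevertheless, removing it from the list makes the contact extreme and reduces the saving to $o(\alpha^{1/4})$. If the corners of the design are rounded, Theorem 4.5 gives the exact order $\alpha^{1/3}$. Removing the material $2$ instead then gives the order $\alpha$.

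The source used in [7] is $f=\sin(\pi x_1)\cos(\pi x_2)$. Since $f\ne0$ almost everywhere, so is $z$. By symmetry, $z$ is odd in $x_1$. It is also real analytic in the strip $|x_1|<\frac1{10}$, where $u_r=u_2$. Hence $z$ changes sign inside $u_2$, and Theorem 4.6(i) and Proposition 2.2 give
$$
M_\alpha\ge V(\alpha)/\alpha\ge c\,\alpha^{1/6}
$$
for small $\alpha$. The zeros of the state thus permit a saving of larger order than the interfaces do for a positive state. We have not verified the measure condition of Theorem 4.6(ii) for this example and claim only the lower bound.

For comparison, the values tabulated in [7] for $\alpha$ between $10^{-5}$ and $10^{-7}$ have average logarithmic slopes $0.58$ for the tracking error and $0.21$ for the cost reduction, which is measured there in the $L^2$ norm. The exponents found here are $\frac7{12}$ and $\frac16$ for zeros of the state, and $\frac58$ and $\frac14$ for remote contacts. Three values on a fixed grid cannot distinguish these two regimes.

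## 6 Conclusion

For the multi-bang potential problem with a positive state, the order of the saving is determined by the contacts in the reference design. A contact contributes at order $\alpha^{1/4}$ exactly when its two materials are not cyclic neighbors. Every such contact forces the total variation of asymptotically optimal designs to diverge. Sign changes of the state inside any material other than the cheapest lead to larger savings.

We have not determined the rate at which the total variation diverges, nor the leading constants for states with zeros. The diffusion problem of [7] also remains open. There the radius of the smoothing operator introduces a second length scale that competes with the width of the layers.
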